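# False Convergence of Adaptive Proximal Point Algorithms for Total Variation Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Wu and Yu proposed two adaptive primal-dual algorithms with a contraction step for total variation restoration, and suggested from experiments that their rate may be $O(1/N^2)$. We show that these algorithms converge for all problems and starting points if and only if $\tau\sigma\|A\|^2\le1$. The bound $4/3$ known for the uncorrected method therefore does not carry over. The published experiments use a value of about $1.2$. Beyond the threshold the algorithms can converge falsely: the iterates tend to an image that is not a minimizer, while successive differences have exact order $1/N^2$. With the published parameters and Gaussian kernels, and periodic boundary conditions, this happens for every observed image on an open set of starting points. Under a condition on the blur, and for all but countably many relaxation factors, such open sets exist arbitrarily near any given nondegenerate solution. In an explicit example, the second algorithm starts from the observed image and converges to an image of reversed contrast.

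**Keywords** Total Variation, Image Restoration, Proximal Point Algorithm, Primal-Dual Method, Stagnation

**AMS 2010 subject classifications** 68U10, 90C25, 65K15

## 1. Introduction

The total variation (TV) model of Rudin, Osher and Fatemi [13] restores an $n\times n$ image from an observation $z$ by solving

$$\min_{y}\ \sum_{l}\|(A^Ty)_l\|+\frac\lambda2\|By-z\|^2. \tag{1}$$

Here $B$ is the blur, $\lambda>0$, and $A^T$ is the discrete gradient, which vanishes on constant images. With $\mathcal X=\{x:\|x_l\|\le1\text{ for every pixel }l\}$, the associated saddle-point problem is

$$\min_y\max_{x\in\mathcal X}\ y^TAx+\frac\lambda2\|By-z\|^2. \tag{2}$$

He and Yuan [9] solved (2) by a primal-dual prediction followed by a correction of optimal length. Chen, Wu and Yu [3] let the extrapolation parameter of this method increase to one.

> **APDA: Adaptive Primal-Dual Algorithm [3]**
>
> Let $\tau,\sigma>0$, $\gamma\in(0,2)$ and $u^1=(x^1,y^1)$. Put
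> $$M_k=\begin{pmatrix}I/\tau&-\theta_kA^T\\-A&I/\sigma\end{pmatrix},\qquad H=\begin{pmatrix}I/\tau&0\\0&I/\sigma\end{pmatrix}.$$
> **Prediction Step:**
> $$\tilde y^k=(I+\sigma\lambda B^TB)^{-1}(y^k-\sigma Ax^k+\sigma\lambda B^Tz),$$
> $$\tilde x^k=P_{\mathcal X}\big(x^k+\tau A^T(\tilde y^k+\theta_k(\tilde y^k-y^k))\big).$$
> **Correction Step:** With $e^k=u^k-\tilde u^k$,
> $$u^{k+1}=u^k-\alpha_kH^{-1}M_ke^k,\qquad \alpha_k=\gamma\,\frac{\langle e^k,M_ke^k\rangle}{\|H^{-1}M_ke^k\|_H^2}.$$
> **APDA1:** $\theta_k=(t_{k-1}-1)/t_k$, where $t_1=1$ and $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$.
>
> **APDA2:** $\theta_k=(k+1)/(k+2)$.

In APDA1 we allow $\theta_1$ to be any rational number in $[-1,1)$. If $M_ke^k=0$, then $\tilde u^k$ is a saddle point and the algorithm stops.

The convergence theorem of [3] assumes that $M_k$ is uniformly positive definite. As $\theta_k\to1$, this requires $\tau\sigma\|A\|^2<1$. The experiments of [3] use

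$$\tau=0.03,\qquad\sigma=5,\qquad\gamma=1.3. \tag{3}$$

For even $n$, one has $\|A\|^2=8$ with periodic boundary conditions and $\|A\|^2=8\cos^2(\pi/2n)$ with Neumann conditions. Thus $\tau\sigma\|A\|^2\approx1.2$ at the image sizes tested. Contrary to [3, Lemma A1], $M_k$ is then indefinite once $\theta_k>0.83$. The experiments stop when $\|y^{k+1}-y^k\|/\|y^{k+1}\|$ is small, and they led the authors to suggest a rate of $O(1/N^2)$.

Later work gives some reason to expect that the value $1.2$ is harmless. For the uncorrected method of Chambolle and Pock [2] with $\theta=1$, Condat [4] admitted $\tau\sigma\|A\|^2=1$. The range was then enlarged to $\tau\sigma\|A\|^2<4/3$; see He et al. [8] and Li and Yan [11]. Banert, Upadhyaya and Giselsson [1] obtained the sharp bound $4/(1+2\theta)$ for $\theta>1/2$, and further regions appear in [12, 14]. The sharpness examples in [1, 11] are linear instabilities, in which successive differences do not tend to zero. The analyses of projection-type corrections in [7, 9, 10] rely on positivity of the proximal operator, and we know of no result for APDA outside that range.

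In this paper we find the exact threshold for APDA and describe a failure beyond it that the stopping test cannot detect. It is immediate that $\alpha_k$ can vanish when $M_k$ is indefinite. The analogous stagnation of GMRES was studied by Zavorin, O'Leary and Elman [15] and by Embree [6]. We prove that, in the nonsmooth problem (2), the set where $\alpha_k$ vanishes can attract an open set of runs. This set moves with $\theta_k$ and the iterates follow it. Their speed is then of order $\theta_{k+1}-\theta_k$, which is of order $1/k^2$ for both algorithms.

Section 2 fixes the notation. Section 3 proves the threshold and the general results on false convergence. Section 4 treats the parameters (3), and Section 5 concludes.

## 2. Preliminaries

### 2.1. A scaled form of the algorithm

Multiply $x$ and $\mathcal X$ by $\sqrt{\sigma/\tau}$, and let $\Pi$ be the projection onto the scaled set. Put

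$$K=\sqrt{\tau\sigma}A,\quad L=KK^T,\quad Q=\sigma\lambda B^TB,\quad P=(I+Q)^{-1},\quad b=\sigma\lambda B^Tz.$$

For $u=(x,y)$ and $\theta\in[-1,1]$ define

$$\begin{aligned}
\tilde y&=P(y-Kx+b),& e_y&=y-\tilde y,\\
\tilde x&=\Pi\big(x+K^T(\tilde y-\theta e_y)\big),& e_x&=x-\tilde x,\\
d&=(e_x-\theta K^Te_y,\ e_y-Ke_x),\quad& q&=\langle e,d\rangle .
\end{aligned} \tag{4}$$

Write $d^k=d(u^k,\theta_k)$ and $q_k=q(u^k,\theta_k)$. Then APDA becomes

$$u^{k+1}=u^k-\alpha_kd^k,\qquad\alpha_k=\gamma q_k/\|d^k\|^2. \tag{5}$$

Direct substitution gives

$$d_y=K\tilde x+Q\tilde y-b, \tag{6}$$

$$q=\|d_x\|^2-(1-\theta)\langle d_x,K^Te_y\rangle+\|e_y\|^2-\theta\|K^Te_y\|^2. \tag{7}$$

Problem (2) has a saddle point, and $u$ is one exactly when $e=0$. For every saddle point $u^*$, monotonicity gives $\langle\tilde u-u^*,d\rangle\ge0$, as in [3, 9]. By strict convexity of the squared norm, all minimizers $y^*$ of (1) have the same image $By^*$.

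### 2.2. False convergence

Put $\delta_k=\theta_{k+1}-\theta_k$. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$. We use the following assumption.

**S:** $\theta_k\in[-1,1)$, $\theta_k\to1$, $\delta_k>0$ for large $k$, and $\delta_{k+1}/\delta_k\to1$.

By Lemma A1 in the Appendix, APDA1 and APDA2 satisfy **S**, with $\delta_k\asymp k^{-2}$ and $1-\theta_k\asymp k^{-1}$.

A run *converges falsely* if it never stops, $u^k$ tends to a point $(x^\infty,y^\infty)$ such that $y^\infty$ is not a minimizer of (1), and

$$-\alpha_k\asymp\delta_k,\qquad\|y^{k+1}-y^k\|\asymp\delta_k,\qquad\|y^k-y^\infty\|\asymp1-\theta_k. \tag{8}$$

In such a run $d^k_y$ has a nonzero limit. By (6), neither the predictors $\tilde u^k$ nor their averages tend to a saddle point.

## 3. The Convergence Threshold and the Behavior Beyond It

### 3.1. Convergence

We first extend the contraction argument of [3, 9] to the endpoint, where uniform positive definiteness fails.

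**Theorem 1**
Let $\tau\sigma\|A\|^2\le1$, $\theta_k\in[-1,1]$ and $\sum_k(1-\theta_k)=\infty$. Then APDA stops at a saddle point or converges to one.

*Proof.* Since $\|K\|\le1$ and $q=\|e\|^2-(1+\theta)\langle e_x,K^Te_y\rangle$,

$$q\ge\tfrac{1-\theta}2\|e\|^2,\qquad \|d\|^2=2q-\|e\|^2+\theta^2\|K^Te_y\|^2+\|Ke_x\|^2\le2q .$$

Suppose that the run does not stop. Then $\alpha_k\ge\gamma/2$. Using $\langle u^k-u^*,d^k\rangle\ge q_k$, we get

$$\|u^k-u^*\|^2-\|u^{k+1}-u^*\|^2\ge(2-\gamma)\alpha_kq_k\ge\tfrac14\gamma(2-\gamma)(1-\theta_k)\|e^k\|^2 .$$

Hence $\{u^k\}$ is bounded and $\liminf\|e^k\|=0$. By continuity, some cluster point is a saddle point. The distance to that point is nonincreasing, so the whole sequence converges. $\square$

### 3.2. Attraction and convergence rate

The next lemma produces the rates (8). It allows a parameter $\omega$, ranging over a subset of a Euclidean space that contains $0$.

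**Lemma 1**
Assume **S**. Let $d_\omega(u,\theta)$ and $q_\omega(u,\theta)$ be jointly continuous in $(u,\theta,\omega)$, and use them in (5). Suppose that $q_0(\hat u,1)=0$ and that $\hat d=d_0(\hat u,1)$ has $\hat d_y\ne0$. Suppose also that

$$q_\omega(u',\theta')-q_\omega(u,\theta)=\langle\hat g,u'-u\rangle-\beta(\theta'-\theta)+o\big(\|u'-u\|+|\theta'-\theta|\big) \tag{9}$$

as $(u,\theta),(u',\theta')\to(\hat u,1)$ and $\omega\to0$, where

$$\beta>0,\qquad 0<\kappa:=\gamma\langle\hat g,\hat d\rangle/\|\hat d\|^2<2 .$$

Then for every $r>0$ there are $r'>0$ and $k_0$ with the following property. If $\|\omega\|<r'$ and $\|u^j-\hat u\|<r'$ for some $j\ge k_0$, then all later iterates are defined, stay within distance $r$ of $\hat u$, converge, and satisfy (8).

*Proof.* Choose $\eta>0$ so small that

$$\nu:=|1-\kappa|+\eta<1,\qquad\frac{\eta(1+\beta/\kappa)}{1-\nu}<\frac\beta\kappa .$$

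Let $W=\{\|u-\hat u\|\le r,\ 1-r\le\theta\le1,\ \|\omega\|\le r\}$. We may decrease $r$ so that $\|d_y\|\ge\|\hat d_y\|/2$ on $W$. A step taken from $W$ then satisfies $\|u^{k+1}-u^k\|\le C|q_k|$, where $C=2\gamma/\|\hat d_y\|$.

Take $r'\le r$, and take $k_0$ so large that $\delta_k>0$ and $\theta_k\ge1-r$ for $k\ge k_0$. If $r$ is small enough, (9) and the continuity of $d$ give

$$|q_{k+1}-(1-\kappa)q_k+\beta\delta_k|\le\eta(|q_k|+\delta_k) \tag{10}$$

whenever two consecutive iterates lie in $W$. In particular $|q_{k+1}|\le\nu|q_k|+(\beta+\eta)\delta_k$. If the iterates $j,\dots,k$ lie in $W$, summation yields

$$\sum_{i=j}^{k}\|u^{i+1}-u^i\|\le\frac C{1-\nu}\big(|q_j|+(\beta+\eta)(1-\theta_j)\big).$$

For small $r'$ and large $k_0$, the right side is less than $r-r'$. By induction the run stays in $W$. It has finite length and therefore converges.

Put $\zeta_k=q_k/\delta_k+\beta/\kappa$. From (10) and $\delta_{k+1}/\delta_k\to1$,

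$$|\zeta_{k+1}|\le(\nu+o(1))|\zeta_k|+\eta(1+\beta/\kappa)+o(1).$$

Thus $\limsup|\zeta_k|<\beta/\kappa$, and so $-q_k\asymp\delta_k$. This proves the first two relations in (8). For large $k$ we have $y^\infty-y^k=\sum_{i\ge k}|\alpha_i|d^i_y$. Since $d_y^i$ has a nonzero limit, the third relation follows. $\square$

Lemma 1 applies only at late iterations. To reach its neighborhood from $k=1$, we invert the earlier steps in a linear model.

**Lemma 2**
Let $E$ and $G\ne0$ be real square matrices. For $Gv\ne0$ put

$$a(v)=\frac{\langle Ev,Gv\rangle}{\|Gv\|^2},\qquad\Phi(v)=v-\gamma a(v)Gv .$$

(i) If $Gw\ne0$, the rational function $a_w(\alpha)=a\big((I-\alpha G)^{-1}w\big)$ has no real pole, and $c(w)=\lim_{|\alpha|\to\infty}a_w(\alpha)/\alpha$ is finite. The point $w$ lies in the range of $\Phi$ unless

$$\gamma c(w)=1,\quad\text{or}\quad\gamma g\,a_w(1/g)=1\ \text{ for a real eigenvalue }g\ne0\text{ of }G. \tag{11}$$

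(ii) For all $\gamma$ outside a countable set, $\Phi$ has dense range.

*Proof.* Let $v_\alpha=(I-\alpha G)^{-1}w$, where the inverse exists. Then $v_\alpha=w+\alpha Gv_\alpha$ and $Gw=(I-\alpha G)Gv_\alpha$. Hence $Gv_\alpha\ne0$ and

$$|a_w(\alpha)|\le\|E\|\frac{\|v_\alpha\|}{\|Gv_\alpha\|}\le\|E\|\Big(|\alpha|+\frac{\|w\|(1+|\alpha|\|G\|)}{\|Gw\|}\Big).$$

So $a_w$ has no real pole, and $a_w(\alpha)=c(w)\alpha+O(1)$. Suppose that neither alternative in (11) holds. Then $\alpha-\gamma a_w(\alpha)$ changes sign on $\mathbb R$, and it does not vanish where $I-\alpha G$ is singular. At any of its zeros, $\Phi(v_\alpha)=w$. This proves (i).

For fixed $w$, (11) holds for only finitely many $\gamma$. Letting $w$ run through a countable dense subset of $\{Gw\neq0\}$ proves (ii). $\square$

### 3.3. False convergence for every observed image

We need one condition on the blur.

**C:** There is an image $\varphi$ with $\|K^T\varphi\|=\|\varphi\|$ and $B\varphi\ne0$, such that $\psi=(I-L)\varphi$ lies in the range of $B^T$ and

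$$\gamma\langle\psi,(I-P)\psi\rangle<\|\psi\|^2 .$$

Condition **C** forces $\tau\sigma\|A\|^2>1$. Conversely, if $\tau\sigma\|A\|^2>1$, then $L$ has orthonormal eigenvectors $\chi_1,\chi_2$ with eigenvalues $\ell_1<1<\ell_2$. The image

$$\varphi=\sqrt{\ell_2-1}\,\chi_1+\sqrt{1-\ell_1}\,\chi_2 \tag{12}$$

satisfies $\|K^T\varphi\|=\|\varphi\|$ and $\psi\ne0$. It verifies **C** in each of the following cases.

- $B$ is invertible and $\gamma\le1$.
- $Q\chi_i=Q_i\chi_i$ with $0<Q_i\le1$ for $i=1,2$, and $\gamma\in(0,2)$ is arbitrary. In this case the blur strongly damps two frequencies.

Call a saddle point of (2) *nondegenerate* if $\|x_l^*\|<1$ at every pixel where $(A^Ty^*)_l=0$.

**Theorem 2**
Fix $A,B,\tau,\sigma,\lambda$ and a sequence $\{\theta_k\}$ satisfying **S**.

(i) For all but countably many $\gamma\in(0,2)$ for which **C** holds, and for every $z$, APDA converges falsely from a nonempty open set of starting points.

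(ii) Fix also $z$ and a nondegenerate saddle point $u^*$. For all but countably many $\gamma\in(0,2)$ for which **C** holds, every neighborhood of $u^*$ contains such an open set.

*Proof.* **Step 1: a linear model.** For (i), put $u=v/\varepsilon$. In the variable $v$, the algorithm is (4)–(5) with $b$ and $\Pi$ replaced by

$$b_\varepsilon=\varepsilon b,\qquad\Pi_\varepsilon(w)=\varepsilon\Pi(w/\varepsilon).$$

For (ii), put $u=u^*+\varepsilon v$. The replacements are then

$$b_\varepsilon=0,\qquad\Pi_\varepsilon(w)=\big(\Pi(x^*+K^Ty^*+\varepsilon w)-x^*\big)/\varepsilon .$$

In both cases $\Pi_\varepsilon$ is nonexpansive. As $\varepsilon\downarrow0$, it tends locally uniformly to a symmetric linear map $R$ with $0\preceq R\preceq I$. In (i), $R=0$ because $\mathcal X$ is bounded. In (ii), no component of $x^*+K^Ty^*$ lies on the boundary of its disc, and $R$ is the derivative of $\Pi$ at that point.

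We call the system with $b_0=0$ and $\Pi_0=R$ the *model*. In the model, $e=E_\theta v$ and $d=G_\theta v$ are linear in $v$. If $w$ is the argument of $R$ in (4), then $d_x=(I-R)w-K^T\tilde y$. Together with (6), this gives

$$\langle d,(\tilde x,\tilde y)\rangle=\langle(I-R)w,Rw\rangle+\langle\tilde y,Q\tilde y\rangle\ge\langle\tilde y,Q\tilde y\rangle. \tag{13}$$

Since $\tilde y$ takes all values and $Q\ne0$, we have $G_\theta\ne0$.

**Step 2: a point where the step vanishes.** We claim that the system

$$(I-R)\zeta-K^T\tilde y=0,\qquad KR\zeta+Q\tilde y=\psi \tag{14}$$

has a solution $(\zeta,\tilde y)$. Let $(x',y')$ lie in the kernel of the transposed matrix, so that $(I-R)x'+RK^Ty'=0$ and $Qy'=Kx'$. With $w=x'-K^Ty'$ we have $x'=Rw$ and $K^Ty'=-(I-R)w$. Therefore

$$\langle y',Qy'\rangle=-\langle(I-R)w,Rw\rangle\le0 .$$

Thus $By'=0$ and $\langle y',\psi\rangle=0$, which proves the claim.

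Put $\hat v=(R\zeta+K^T\varphi,\ \tilde y+\varphi)$. At $(\hat v,1)$ the model has predictor $(R\zeta,\tilde y)$, and

$$e=(K^T\varphi,\varphi),\qquad\hat d=(0,\psi),\qquad q=\langle\varphi,\psi\rangle=0 .$$

Moreover $B\hat v_y\ne0$. Otherwise (13) would give $0=\langle\psi,\hat v_y\rangle=\langle\psi,\tilde y\rangle\ge\langle\tilde y,Q\tilde y\rangle$. Then $B\tilde y=0$ and so $B\varphi=0$, contrary to **C**.

**Step 3: attraction.** The function $d_x$ is locally Lipschitz in $(v,\theta)$, uniformly for small $\varepsilon$, and it vanishes at $(v,\theta,\varepsilon)=(\hat v,1,0)$. Each of the first two terms in (7) is therefore a product of two uniformly Lipschitz factors that vanish there. These terms contribute only to the remainder in (9).

The other two terms are polynomials, because $e_y=(I-P)v_y+PKv_x-Pb_\varepsilon$. Hence (9) holds with $\omega=\varepsilon$ and

$$\langle\hat g,v\rangle=2\langle\psi,(I-P)v_y+PKv_x\rangle,\qquad\beta=\|K^T\varphi\|^2>0 .$$

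It follows that $\kappa=2\gamma\langle\psi,(I-P)\psi\rangle/\|\psi\|^2$. This is less than $2$ by **C**. It is positive because $\psi$ is a nonzero vector in the range of $B^T$.

Choose $r$ so that $\|Bv_y\|\ge\|B\hat v_y\|/2$ whenever $\|v-\hat v\|\le r$. Let $r'$ and $k_0$ be given by Lemma 1.

**Step 4: reaching the point.** Let $\Phi_k$ be the $k$th step of the model. By Lemma 2, all $\Phi_k$ have dense range when $\gamma$ is outside a countable set. In (i) this set does not depend on $z$, since the model does not.

Each $\Phi_k$ is continuous on an open domain, so it pulls nonempty open sets back to nonempty open sets. Hence some run of the model is defined up to time $k_0$ and satisfies $\|v^{k_0}-\hat v\|<r'$. By continuity, the same holds for all small $\varepsilon>0$ and all $v^1$ in a fixed nonempty bounded open set $U$.

By Lemma 1 these runs converge and satisfy (8). In (i) they start in $U/\varepsilon$, and

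$$\|By^\infty\|\ge\|B\hat v_y\|/(2\varepsilon)>\|By^*\|$$

for small $\varepsilon$. In (ii) they start in $u^*+\varepsilon U$, and $\|By^\infty-By^*\|\ge\varepsilon\|B\hat v_y\|/2$. In neither case is $y^\infty$ a minimizer. $\square$

If $B$ is invertible, a nondegenerate saddle point exists for almost every $z$. Indeed, Drusvyatskiy and Lewis [5] proved that for a proper convex function $f$ and almost every $v$, each minimizer $y$ of $f-\langle v,\cdot\rangle$ satisfies $v\in\operatorname{ri}\partial f(y)$. Take $f$ to be the objective (1) with $z=0$, and take $v=\lambda B^Tz$. Relative interiors commute with linear maps, so one can choose $x^*_l$ in the open disc wherever $(A^Ty^*)_l=0$.

The next theorem handles a prescribed $\gamma$.

**Theorem 3**
Assume **S** and let $\gamma\in(0,2)$. Let $\chi_1,\chi_2$ be orthonormal, with

$$L\chi_i=\ell_i\chi_i,\qquad Q\chi_i=Q_i\chi_i,\qquad\ell_1<1<\ell_2,\qquad0<Q_i\le1 .$$

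Suppose that each $Q_i$ is transcendental over the field $\mathbb F=\mathbb Q(\gamma,\ell_1,\ell_2,\theta_1,\theta_2,\dots)$. Then, for every $z$, APDA converges falsely from a nonempty open set of starting points.

*Proof.* Condition **C** holds with (12). Follow the proof of Theorem 2(i), where $R=0$. The spaces

$$V_i=\operatorname{span}\{(K^T\chi_i,0),(0,\chi_i)\},\qquad V=V_1\oplus V_2$$

are invariant under $E_\theta$ and $G_\theta$. In (14) we may take $\tilde y\in\operatorname{span}\{\chi_1,\chi_2\}$, so that $\hat v\in V$. By Lemma A2, the restriction of each $\Phi_k$ to $V$ has dense range in $V$. This supplies the run of the model needed in Step 4, which was the only place where values of $\gamma$ were excluded. $\square$

**Corollary 1**
Fix $A$, $\tau,\sigma>0$ and $\gamma\in(0,2)$. Each of APDA1 and APDA2 stops at or converges to a saddle point for all $B,\lambda,z,u^1$ if and only if $\tau\sigma\|A\|^2\le1$.

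*Proof.* Sufficiency is Theorem 1. If $\tau\sigma\|A\|^2>1$, take $B=I$, let $\chi_1$ be constant, and let $\chi_2$ be a top eigenvector of $L$. Since $\mathbb F$ is countable, we can choose $\lambda$ so that $\sigma\lambda\in(0,1)$ is transcendental over $\mathbb F$. Now apply Theorem 3. $\square$

## 4. Examples for TV image restoration

In this section we use the parameters (3), forward differences and periodic boundary conditions.

### 4.1. Gaussian blur

The Gaussian experiments in [3] use $\lambda=1000$ and normalized square kernels. One kernel has size $21$ and standard deviation $5$. The other has size $41$ and standard deviation $10$.

**Theorem 4**
Let $n$ be a multiple of $4$, let $\lambda=1000$, and let $B$ be either of these blurs. For every observed image $z$, each of APDA1 and APDA2 converges falsely from a nonempty open set of starting points. Along these runs $\|y^{N+1}-y^N\|\asymp N^{-2}$.

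*Proof.* Let $\chi_1,\chi_2$ be the normalizations of $(-1)^i\cos(\pi j/2)$ and $(-1)^{i+j}$. Then $\ell_1=0.9$ and $\ell_2=1.2$. Put

$$T(\omega)=\frac{\sum_{|j|\le m}\rho^{j^2}\cos j\omega}{\sum_{|j|\le m}\rho^{j^2}},\qquad(m,\rho)=(10,e^{-1/50})\ \text{ or }\ (20,e^{-1/200}).$$

Then $Q_1=5000\,T(\pi)^2T(\pi/2)^2$ and $Q_2=5000\,T(\pi)^4$.

At $\omega=\pi$ and $\omega=\pi/2$, the alternating series estimate puts the numerator of $T$ in $[-1,1]$. The denominator is at least $\sum_{|j|\le5}(1-j^2/50)=8.8$. Hence $Q_i\le5000/8.8^4<1$.

Each $Q_i$ is a rational function of $\rho$ with rational coefficients. This function is not constant, since it equals $5000$ at $\rho=0$. As $e$ is transcendental, so are $\rho$ and $Q_i$. In particular $Q_i\ne0$. All elements of $\mathbb F$ are algebraic, so Theorem 3 applies. $\square$

The starting points obtained in this proof are far from the solution. The next example starts from the observed image.

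### 4.2. Motion blur and denoising

Let $n$ be even, let $\mathbf 1$ be the constant image, and let $\chi_{ij}=(-1)^{i+j}$. Suppose that both $B$ and $B^T$ fix $\mathbf 1$ and $\chi$. This holds for $B=I$ and for every normalized motion kernel supported on a diagonal of the grid. The motion experiments in [3] use $\lambda=250$.

**Theorem 5**
Let $B$ be as above, $\lambda\ge250$ and $z=\frac12(\mathbf 1+\chi)$. Then (1) has the minimizer $\frac12\mathbf 1+c^*\chi$, where $c^*=\frac12-2\sqrt2/\lambda>0.48$. Started from $(x^1,y^1)=(0,z)$, APDA2 converges falsely, with

$$y^\infty=\tfrac12\mathbf 1-c\chi,\qquad0.70\le c\le0.75,\qquad\|y^{N+1}-y^N\|\asymp N^{-2}.$$

For every observed image $z'$ in a neighborhood of $z$, APDA2 started from $(0,z')$ also converges falsely.

*Proof.* We have $AA^T\chi=8\chi$ and $\|(A^T\chi)_l\|=2\sqrt2$. The dual point $A^T\chi/(2\sqrt2)$ of (2) certifies the stated minimizer.

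**Step 1: a scalar recursion.** Put $\ell=8\tau\sigma=1.2$ and $p=1/(1+\sigma\lambda)\le1/1251$. We first omit the projection, and check in Step 3 that it is inactive. In the scaled variables write

$$x=\xi K^T\chi,\qquad\tilde y=\tfrac12\mathbf 1+m\chi,\qquad y=\tfrac12\mathbf 1+m(1-h)\chi .$$

Initially $(\xi,m,h)=(0,\frac12,0)$. Define

$$s=\ell+(\theta\ell-1)h,\qquad f=\ell+h(\theta\ell-s)=\ell-(1-\theta)\ell h-(\theta\ell-1)h^2 .$$

Then (4) gives

$$d=m(-K^T\chi,\ s\chi),\qquad q=m^2\|\chi\|^2f,\qquad\alpha=\frac{\gamma f}{\ell+s^2}.$$

With $\nu=p\alpha(s+\ell)$, one iteration is

$$\xi^+=\xi+\alpha m,\quad m^+=m(1-\nu),\quad h^+=h+\alpha sJ,\qquad J=\frac{1+p(1+\ell/s)(h-1)}{1-\nu}.$$

Suppose that $\theta\in[\frac23,1]$, $h\in[0,6]$ and $s\ge1.1$. Then $s\le2.4$, $|f|\le10.8$, $|\alpha|<6$ and $|\nu|<0.018$. It follows that

$$0.97\le J\le1.03,\qquad h^+=h+wf,\qquad w:=\frac{\gamma sJ}{\ell+s^2}\in[0.43,0.62]. \tag{15}$$

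**Step 2: convergence of $h_k$.** For $k=1,2,3$, the values of $\theta_k\ell$ are $0.8$, $0.9$ and $0.96$. By induction, in these steps $0\le h_k\le0.75(k-1)$, $1.1\le s_k\le1.2$ and $0<f_k\le1.2$. Thus $0=h_1<h_2<h_3<h_4\le2.25$.

For $k\ge4$ we have $\theta_k\ell\ge1$, so $s\ge1.2$ when $h\ge0$. The function $f(\cdot,\theta_k)$ has a unique positive zero $\bar h_k$. Since $f(1,\theta)=1$ and $\partial_\theta f=-\ell h(h-1)$, these zeros decrease from $\bar h_4=6$ to $\sqrt6$. Factor

$$f_k=S_k(\bar h_k-h_k),\qquad S_k=\ell/\bar h_k+(\theta_k\ell-1)h_k .$$

If $h_k\in[0,6]$, then $0.2\le S_k\le1.69$, and (15) gives

$$h_{k+1}-\bar h_k=(1-w_kS_k)(h_k-\bar h_k),\qquad0.08\le w_kS_k\le1.05. \tag{16}$$

If $h_k\le\bar h_k$, then $S_k\le2\ell/\bar h_k<1$, so $h_{k+1}\in[h_k,\bar h_k]$. If $h_k>\bar h_k$, then $h_{k+1}\in[\bar h_k-0.3,\,h_k]$. Thus $h_k\in[0,6]$ for all $k$.

Put $\epsilon_k=|h_k-\bar h_k|$. By (16), $\epsilon_{k+1}\le0.92\,\epsilon_k+\bar h_k-\bar h_{k+1}$, and so $h_k\to\sqrt6$. Also by (16),

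$$|h_{k+1}-h_k|\le\tfrac{1.05}{0.95}\big(\epsilon_k-|h_{k+1}-\bar h_k|\big)\le1.11\big(\epsilon_k-\epsilon_{k+1}+\bar h_k-\bar h_{k+1}\big).$$

Summing over $k\ge4$ and adding the first three steps, we obtain

$$\sum_{k\ge1}|h_{k+1}-h_k|\le h_4+1.11(12-\sqrt6-h_4)<10.61 .$$

**Step 3: the limit.** Since $s_kJ_k\ge1.1\cdot0.97$, we get $\sum|\alpha_k|<10$ and $\sum|\nu_k|<0.029$. Hence $m_k$ and $\xi_k$ converge, with $0.485\le m_k\le0.515$ and $|\xi_k|\le5.15$.

In the original variables, each component of the argument of $P_{\mathcal X}$ has norm

$$2\sqrt2\,\tau\,|\xi_k+m_k(1+\theta_kh_k)|<0.75 .$$

The projection is therefore inactive, and the recursion is the actual run. Its limit has $c=(\sqrt6-1)m_\infty\in[0.70,0.75]$.

**Step 4: the rate and nearby data.** Apply Lemma 1 with $\hat u=u^\infty$ and $\omega=z'-z$. The projection is inactive near this point, so $q$ is a polynomial there and (9) holds. We have $\hat d_y=m_\infty s_\infty\chi\ne0$. Differentiating $q=m^2\|\chi\|^2f$ in $\theta$ and along $\hat d$ gives

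$$\beta=m_\infty^2\|\chi\|^2\ell\sqrt6(\sqrt6-1)>0,\qquad\kappa=\lim w_kS_k\in(0,2).$$

The run for $z$ enters the neighborhood of Lemma 1 at some time $j\ge k_0$. By continuity, so do the runs for all $z'$ near $z$. They all converge and satisfy (8), and if $r$ is small their limits have $\langle y^\infty,\chi\rangle<0$.

On the other hand, the optimality condition for (2) shows that every minimizer $y$ for the data $z'$ satisfies

$$\langle y,\chi\rangle\ge\langle z',\chi\rangle-2\sqrt2\,n^2/\lambda>0 .$$

So none of these limits is a minimizer. $\square$

**Remarks:**

**R1:** Replacing $\alpha_k$ by $\max\{\alpha_k,0\}$ does not repair this example. At the first $k$ with $\alpha_k<0$ we have $h_k>\bar h_k$. The zeros $\bar h_k$ decrease, so the modified run never moves again.

**R2:** The stopping test of [3] accepts every run in Theorems 4 and 5 after $O(\mathrm{Tol}^{-1/2})$ iterations. A test on $\|d^k\|$ would detect the failure, since this quantity has a positive limit. Capping $\theta_k$ at $0.8$ restores the hypotheses of [3] for the parameters (3).

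**R3:** In [3, Table 2], for Cameraman with severe motion blur, APDA2 stops after 23 iterations with SNR $18.99$. The He–Yuan method stops after 76 iterations with SNR $21.35$. This is consistent with false convergence, but we have not rerun the experiments and do not prove that it occurred in them.

## 5. Conclusion

The exact step-size range of APDA1 and APDA2 is $\tau\sigma\|A\|^2\le1$, and the published parameters lie outside it. With those parameters and periodic boundary conditions, both algorithms can converge to a wrong image, although the uncorrected method with $\theta=1$ converges to a solution [1, 11]. In these runs the successive differences have order $1/N^2$ because the extrapolation parameter changes at that rate. Such a decay is therefore not evidence of acceleration. We do not know whether the countable exceptions in Theorem 2 are needed, or how often the failure occurs for natural images from the starting point $(0,z)$.

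## Appendix

Here we prove the two lemmas that were postponed.

**Lemma A1:** APDA1 and APDA2 satisfy **S**, with $1-\theta_k\asymp k^{-1}$ and $\delta_k\asymp k^{-2}$.

*Proof.* For APDA2, $1-\theta_k=1/(k+2)$ and $\delta_k=1/((k+2)(k+3))$.

For APDA1, the identity $t_k^2-t_k=t_{k-1}^2$ gives $t_k-t_{k-1}=t_k/(t_k+t_{k-1})\in[\frac12,1]$. Hence $t_k\to\infty$, $t_k-t_{k-1}\to\frac12$ and $t_k\sim k/2$. For $k\ge2$ we have $\theta_k=F(1/t_k)\in[0,1)$, where $F(s)=\sqrt{1-s}-s$. Since $F(0)=1$ and $F'(0)=-\frac32$, the mean value theorem gives $1-\theta_k\sim3/k$ and $\delta_k\sim3/k^2$. $\square$

**Lemma A2:** Under the hypotheses of Theorem 3, each step $\Phi_k$ of the model with $R=0$, restricted to $V$, has dense range in $V$.

*Proof.* Fix $\theta=\theta_k$, and let $E,G$ be the restrictions of $E_\theta,G_\theta$ to $V$. On $V_i$ put $\ell=\ell_i$, $s=\sqrt\ell$, $p=1/(1+Q_i)$ and $\mu=1-p\in(0,\frac12]$. If $\ell=0$, then $V_i$ is a line on which $E=G=\mu$. Otherwise, in the orthonormal basis $(K^T\chi_i/s,0)$, $(0,\chi_i)$,

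$$E=\begin{pmatrix}1&0\\ps&\mu\end{pmatrix},\qquad G=\begin{pmatrix}1-\theta\ell p&-\theta s\mu\\-s\mu&\mu\end{pmatrix},\qquad\det G=\mu(1-\theta\ell).$$

By Lemma 2(i), it suffices to show that each equation in (11) confines $w$ to a proper algebraic subset of $V$.

Consider the first equation. The map $G$ is invertible on $V_1$. If it is singular on $V_2$, its trace there is $2\mu\ne0$. So zero is at most a simple eigenvalue. Let $Z$ be its spectral projection, with $Z=0$ if $G$ is invertible. As $|\alpha|\to\infty$ we have $v_\alpha\to Zw$, and $Gv_\alpha=(v_\alpha-w)/\alpha$. Thus $\gamma c(w)=1$ means

$$\gamma\langle EZw,Zw-w\rangle=\|Zw-w\|^2 .$$

This polynomial equation fails for every nonzero $w\in V_1$.

Now let $g\ne0$ be a real eigenvalue, and let $\Gamma\ne0$ be the leading Laurent coefficient of $(I-\alpha G)^{-1}$ at $\alpha=1/g$. Then $G\Gamma=g\Gamma$, and $\Gamma$ preserves each $V_i$. If $\Gamma w\ne0$, then $a_w(1/g)=a(\Gamma w)$. The second equation in (11) therefore implies

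$$\gamma\langle E\Gamma w,\Gamma w\rangle=\|\Gamma w\|^2 .$$

To see that this is not an identity in $w$, it is enough to show that no eigenvector $v\in V_i$ for $g$ satisfies $\gamma\langle Ev,v\rangle=\|v\|^2$. If $\ell=0$, this follows from $\gamma\mu<1$. Otherwise such a vector $v=(X,Y)$ would be a common zero of

$$F_1=s\mu(X^2-\theta Y^2)+p(1-\theta\ell)XY,\qquad F_2=(\gamma-1)X^2+\gamma psXY+(\gamma\mu-1)Y^2 .$$

Let $\gamma\ne1$. The resultant of $F_1$ and $F_2$ is a polynomial in $p$ whose coefficients are algebraic over $\mathbb F$. It is not the zero polynomial: the two forms have no common complex projective zero at $p=0$ if $\theta\ne-1$, and none at $p=1$ if $\theta=-1$. The actual value of $p$ is transcendental over $\mathbb F$, so the resultant does not vanish there.

Let $\gamma=1$. Then $F_2=pY(sX-Y)$. If $Y=0$, then $F_1\ne0$. If $Y=sX$, then $Gv=((1-\theta\ell)X,0)$, which is not a nonzero multiple of $v$. $\square$

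## REFERENCES

1. S. Banert, M. Upadhyaya and P. Giselsson (2023), The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$, arXiv:2309.03998.
2. A. Chambolle and T. Pock (2011), A first-order primal-dual algorithm for convex problems with applications to imaging, *Journal of Mathematical Imaging and Vision*, 40(1), 120-145.
3. Y. Chen, J. Wu and G. Yu (2015), Adaptive proximal point algorithms for total variation image restoration, *Statistics, Optimization and Information Computing*, 3(1), DOI 10.19139/soic.v3i1.122.
4. L. Condat (2013), A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, *Journal of Optimization Theory and Applications*, 158, 460-479.
5. D. Drusvyatskiy and A. S. Lewis (2011), Generic nondegeneracy in convex optimization, *Proceedings of the American Mathematical Society*, 139(7), 2519-2527.
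6. M. Embree (2003), The tortoise and the hare restart GMRES, *SIAM Review*, 45(2), 259-266.
7. P. Giselsson (2021), Nonlinear forward-backward splitting with projection correction, *SIAM Journal on Optimization*, 31(3), 2199-2226.
8. B. He, F. Ma, S. Xu and X. Yuan (2022), A generalized primal-dual algorithm with improved convergence condition for saddle point problems, *SIAM Journal on Imaging Sciences*, 15(3), 1157-1183.
9. B. He and X. Yuan (2012), Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective, *SIAM Journal on Imaging Sciences*, 5(1), 119-149.
10. P. Latafat and P. Patrinos (2017), Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators, *Computational Optimization and Applications*, 68(1), 57-93.
11. Y. Li and M. Yan (2022), On the improved conditions for some primal-dual algorithms, arXiv:2201.00139.
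12. M. Nilsson, A. Åkerman and P. Giselsson (2025), Extending Douglas-Rachford splitting for convex optimization, arXiv:2511.19637.
13. L. I. Rudin, S. Osher and E. Fatemi (1992), Nonlinear total variation based noise removal algorithms, *Physica D*, 60, 259-268.
14. M. Upadhyaya (2026), The Chambolle-Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$, arXiv:2604.06423.
15. I. Zavorin, D. P. O'Leary and H. Elman (2003), Complete stagnation of GMRES, *Linear Algebra and its Applications*, 367, 165-183.
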